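\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\fk}[1]{\mathfrak{#1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\td}{\mathrm{d}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Kinematic Systems on Lie Groups with Uniformly Bounded Error Linearisation}
\author{Claude}
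\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state matrix of the Equivariant Filter is independent of the state estimate exactly when the system is group affine.
This paper asks for which systems it is merely bounded in the estimate.
We call a connected matrix Lie group \emph{rigid} if every vector field with this property is a bounded perturbation of one whose equivariant input extension is finite dimensional.
We characterise rigidity by an explicit test on the minimal ideals of the Lie algebra, assuming that each minimal ideal on which the group acts by similarities, not all isometric, has a complementary subalgebra.
The assumption holds for all perfect, reductive and nilpotent groups and for the Euclidean, similarity and affine groups.
Without it no finite algebraic test exists: we construct a one-parameter family of groups that are rigid except when the parameter is an odd integer.
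\end{abstract}

\section{Introduction}

Observer design on Lie groups relies on error dynamics that depend as little as possible on the state estimate, cf.\ \cite{BMR,LTM}.
Barrau and Bonnabel \cite{BB} showed that the invariant error evolves independently of the estimate precisely for group affine systems.
This class is small and well understood, see \cite{Jouan,KW}, and has recently been generalised to non-transitive symmetries \cite{WvG,WLvG}.

Mahony and Trumpf \cite{MT} went beyond it by closing the input space of an arbitrary system under right translation.
Their Equivariant Filter (EqF), see also \cite{vGHM}, applies to every system.
The price is that the extended input space may be infinite dimensional, and that the state matrix $A_t$ of the Riccati equation sees the estimate through a transformed input.
On a noncompact group this transformation can be unbounded, so a bound on the input need not give a bound on $A_t$.
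Such a bound is a standard hypothesis in the analysis of extended Kalman filters, cf.\ \cite{Reif}.

In this paper we ask which systems have an EqF state matrix that is bounded over the whole group for each input.
We call these systems \emph{uniform}.
The question does not appear to have been studied before, and the answer depends strongly on the group.
We divide the minimal ideals of the Lie algebra into three explicit classes, termed \emph{hard}, \emph{soft} and \emph{scaling} (Def.~\ref{def:classes}), and prove three results for connected matrix Lie groups.
\begin{itemize}
\item If all minimal ideals are hard, then a single finite dimensional equivariant system contains every uniform system up to a bounded perturbation (Theorem~\ref{th:rigid}).
On a subclass that includes $\SL(n)$, $\SL(n)\ltimes\R^n$ and the tangent group of $\SL(n)$ for $n\ge3$, the distance to the group affine systems is at most a constant times the variation of the state matrix (Theorem~\ref{th:affine}).

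\item If the group is noncompact and has a soft minimal ideal, or a scaling one with a complementary subalgebra, then there is an infinite dimensional space of uniform systems that no bounded perturbation can give a finite dimensional extension (Theorem~\ref{th:flexible}).
This is the case for $\SE(3)$ and $\SE_2(3)$.

\item The groups left over have a scaling minimal ideal with no complementary subalgebra.
Both behaviours occur among them, and neither the minimal ideals nor finitely many polynomial conditions on the structure constants can tell which (Theorem~\ref{th:kappa}).
We do not classify these groups.
\end{itemize}

For a noncompact simple group the first case occurs unless the Lie algebra is $\fk{so}(n,1)$ or $\fk{su}(n,1)$.
This pattern is known from quasi-isometric rigidity \cite{Pansu,KL} and from the $L^\infty$ stability of symmetric spaces \cite{Bamler}, and we claim no novelty for it.
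The closest algebraic work is the vanishing theorem of Raghunathan \cite{Rag} and its extension by Fisher and Hitchman \cite{FH} to tensor products of finite dimensional and unitary representations.
These concern semisimple groups and their lattices, and \cite{FH} observes that vanishing fails for semidirect products.
Here the radical is arbitrary, as applications in robotics require, and the coefficients lie in an arbitrary Banach space (Theorem~\ref{th:tame}).

Our approach is to encode uniform systems (Section~\ref{sec:problem}) as an extension of the coadjoint representation by a bounded Banach representation.
In Section~\ref{sec:rigid} we produce finite dimensional subrepresentations by contraction arguments in the tradition of Mautner \cite{Mautner}.
In Section~\ref{sec:flexible} we construct uniform systems from functions at infinity.
Section~\ref{sec:scaling} treats scaling ideals, and Section~\ref{sec:EqF} returns to the filter.

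\section{Preliminaries}\label{sec:prelim}

Let $\grpG$ be a connected matrix Lie group with Lie algebra $\fk g$, and fix an inner product on $\fk g$.
A \emph{module} is a finite dimensional complex representation.
A \emph{matrix coefficient} is a continuous function whose right translates span a finite dimensional space.
For $D$ in the enveloping algebra $\calU(\fk g_\CC)$ we write $\partial_D$ for the associated left invariant differential operator, so that $\partial_\xi\phi(g)=\frac{\td}{\td s}|_{0}\,\phi(g\exp s\xi)$ for $\xi\in\fk g$.

Let $\fk r$ be the radical of $\fk g$ and let $\fk s$ be the sum of the noncompact simple ideals of a Levi subalgebra.
The ideal $[\fk g,\fk r]$ acts nilpotently on every module.
On an irreducible module $U$ the radical acts by scalars, and the restriction of $U$ to $\fk s$ is a multiple of one irreducible $\fk s$-module, the \emph{$\fk s$-type} of $U$.
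We call $U$ \emph{unimodular} if $\grpG$ acts with $|\det|=1$.

Choose a maximal split abelian subalgebra $\fk a\subset\fk s$, a minimal parabolic subalgebra $\fk p\supset\fk a$, and compatible simple roots $\beta$ of $\fk s_\CC$.
Let $Y_\beta$ be a root vector for $-\beta$.
As in the Satake diagram, $\beta$ is \emph{white} if $\beta|_{\fk a}\neq0$, and then $\beta|_{\fk a}$ is a simple restricted root.
Let $W$ be an irreducible $\fk s$-module with highest weight $\varpi=\sum m_\beta\omega_\beta$ and highest weight vector $w$.
By \cite[\S21.4]{Humphreys}, the annihilator of $w$ in $\calU(\fk s_\CC)$ is the left ideal generated by
\begin{equation}\label{eq:HC}
\text{the positive root vectors},\qquad h-\varpi(h)\ \ (h\text{ in the Cartan subalgebra}),\qquad Y_\beta^{m_\beta+1}.
\end{equation}

Suppose that $W$ is nontrivial and factors through a simple ideal $\fk s^1$ of real rank one.
Let $H\in\fk a\cap\fk s^1$ be the element on which the simple restricted root equals $1$, and let $c=\varpi(H)>0$.
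Table~\ref{tab} lists $c$ and the labels of the white roots, as read from the Satake diagrams \cite[Ch.~X]{Helgason}.
We call $W$ \emph{exceptional} if it appears in the last column.
Equivalently, $c\le m_\beta+1$ for all white roots, except that for $\fk{su}(n,1)$ one white root suffices.

\begin{table}[h]
\centering
\begin{tabular}{llll}
$\fk s^1$ & $c$ & white labels $m_\beta$ & exceptional weights\\ \hline
$\fk{so}(2,1)$ & $m_1/2$ & $m_1$ & all\\
$\fk{so}(3,1)$ & $l_1$ & $l_1-l_2,\ l_1+l_2$ & $|l_2|\le1$\\
$\fk{so}(n,1)$, $n\ge4$ & $l_1$ & $l_1-l_2$ & $l_2\le1$\\
$\fk{su}(n,1)$, $n\ge2$ & $m_1+\dots+m_n$ & $m_1,\ m_n$ & $c\le\max(m_1,m_n)+1$\\
$\fk{sp}(n,1)$, $n\ge2$ & $m_1+2(m_2+\dots+m_{n+1})$ & $m_2$ & $\omega_1,\ \omega_2$\\
$\fk f_{4(-20)}$ & $2m_1+4m_2+3m_3+2m_4$ & $m_4$ & $\omega_4$
\end{tabular}
\caption{Nontrivial modules in real rank one, in Bourbaki's numbering. For $\fk{so}(n,1)$ the highest weight is $(l_1,l_2,\dots)$ in the usual orthogonal coordinates.}
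\label{tab}
\end{table}

\begin{definition}\label{def:classes}\textbf{(Soft, Scaling and Hard)}
An irreducible module is
\begin{itemize}
\item \emph{soft} if it is unimodular and its $\fk s$-type is trivial or exceptional,
\item \emph{scaling} if it is not unimodular and its $\fk s$-type is trivial,
\item \emph{hard} otherwise.
\end{itemize}
A minimal nonzero ideal $\fk m\subset\fk g$ has the class of an irreducible summand of $\fk m_\CC$.
\hfill$\square$
\end{definition}

The classes are preserved by duality and by complex conjugation.
Since $\fk m_\CC$ is irreducible or a sum of two conjugate irreducible modules, the class of $\fk m$ is well defined.
If the $\fk s$-type is trivial, then $\grpG$ acts on $\fk m$ by similarities of some inner product, and these are isometries in the soft case.

\section{Problem formulation}\label{sec:problem}

Following \cite{MT}, a kinematic system is a linear map $v\mapsto\calF_v$ into the space $\fk X(\grpG)$ of smooth vector fields.
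For $F\in\fk X(\grpG)$ define the lift, the spatial velocity and the state matrix by
\[
\Lambda_F(X)=X^{-1}F(X),\qquad f_F(X)=F(X)X^{-1},\qquad
A_F(X)\xi=\Ad_X\tfrac{\td}{\td s}\big|_{0}\Lambda_F(\exp(s\xi)X).
\]
For the system $\dot X=F(X)$ and an observer $\frac{\td}{\td t}\hat X=F(\hat X)+\Delta\hat X$, the error $E=X\hat X^{-1}$ satisfies
\[
\dot E=E\Ad_{\hat X}\big(\Lambda_F(E\hat X)-\Lambda_F(\hat X)\big)-E\Delta .
\]
Linearising at $E=I$ with $F=\calF_{v(t)}$ gives the EqF state matrix $A_t=A_F(\hat X(t))$, see \cite[\S7]{MT}.
Integration along $\exp(s\xi)X$ yields
\begin{equation}\label{eq:increment}
f_F(\exp(\xi)X)-\Ad_{\exp\xi}f_F(X)=\int_0^1\Ad_{\exp((1-s)\xi)}A_F(\exp(s\xi)X)\xi\,\td s .
\end{equation}

The right translate $\td_\star R_BF$ has spatial velocity $f_F(XB^{-1})$ and state matrix $A_F(XB^{-1})$.
The \emph{equivariant input extension} of a system is the span of all right translates of its vector fields, and an \emph{equivariant system} is a subspace closed under right translation \cite[\S4]{MT}.

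\begin{definition}\textbf{(Uniform System)}
A vector field $F$ is \emph{uniform} if $\|A_F\|_\infty<\infty$, \emph{bounded} if $\|f_F\|_\infty<\infty$, and \emph{finite} if its equivariant input extension is finite dimensional.
A system is uniform if all its vector fields are.
\hfill$\square$
\end{definition}

Thus $F$ is finite if and only if the components of $f_F$ are matrix coefficients.

\begin{definition}\textbf{(Rigid and Flexible Groups)}
Let $\fk U$ be the space of uniform vector fields, and let $\fk U_0\subset\fk U$ consist of those that are the sum of a finite and a bounded field.
The group $\grpG$ is \emph{rigid} if $\fk U=\fk U_0$ and \emph{flexible} if $\fk U/\fk U_0$ is infinite dimensional.
\hfill$\square$
\end{definition}

Compact groups are trivially rigid.
The basic examples of uniform fields come from the following known fact, cf.\ \cite{BB,Jouan}.

\begin{lemma}\label{lem:GA}
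A vector field $F$ is group affine if and only if $A_F$ is constant.
\hfill$\square$
\end{lemma}

\begin{proof}
The group affine identity $F(EX)=F(E)X+EF(X)-EF(I)X$ can be written as
\[
\Ad_X(\Lambda_F(EX)-\Lambda_F(X))=\Lambda_F(E)-\Lambda_F(I).
\]
Both sides vanish at $E=I$.
Their derivatives along $\exp(s\xi)E$ are $\Ad_E^{-1}A_F(EX)\xi$ and $\Ad_E^{-1}A_F(E)\xi$.
\end{proof}

\section{Rigid Groups}\label{sec:rigid}

In this section we reduce rigidity to a property of the coadjoint module and establish that property when all minimal ideals are hard.
The statements about modules hold for any connected Lie group.

\begin{definition}\textbf{(Tame Module)}
An \emph{extension} of a module $U$ is a strongly continuous representation of $\grpG$ on a complex Banach space $\calE$, together with a continuous equivariant linear surjection $\pr\colon\calE\to U$, such that $\grpG$ acts on $\calB=\ker\pr$ by uniformly bounded operators.
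A vector of $\calE$ is \emph{finite} if its orbit spans a finite dimensional space.
The module $U$ is \emph{tame} if in every extension the finite vectors project onto $U$.
\hfill$\square$
\end{definition}

A closed invariant subspace of $\calE$ is an extension of its image.
If $\calD\subset\calE$ is invariant and finite dimensional, then $\calE/\calD$ is an extension of $U/\pr\calD$, and a vector that is finite modulo $\calD$ is finite.
It follows that
\begin{equation}\label{eq:devissage}
U\text{ is tame whenever a submodule }U'\text{ and the quotient }U/U'\text{ are tame.}
\end{equation}

\begin{lemma}\label{lem:reduction}
Suppose that $\fk g_\CC^*$ is tame.
Then there are a finite dimensional equivariant system $V_\grpG\subset\fk U$ and a constant $C$ such that for every $F\in\fk U$ there is $F_0\in V_\grpG$ with
\begin{equation}\label{eq:estimate}
\|f_{F-F_0}\|_\infty+\|A_{F-F_0}\|_\infty\le C\|A_F\|_\infty .
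\end{equation}
In particular, $\grpG$ is rigid.
\hfill$\square$
\end{lemma}

\begin{proof}
We will include the left invariant fields in $V_\grpG$.
Their state matrix is zero, so it suffices to treat the set $\mathcal J$ of fields with $F(I)=0$ and $\|A_F\|_\infty\le1$.
Let $\grpG$ act on functions on $\grpG\times\mathcal J$ by $(\pi(g)b)(X,F)=b(g^{-1}X,F)$.
Let $\calB$ be the Banach space of bounded functions $b$ for which $g\mapsto\pi(g)b$ is continuous in the supremum norm.
For $\ell\in U=\fk g_\CC^*$ set
\[
\iota(\ell)(X,F)=\ell(f_F(X)),\qquad \gamma(g)\ell=\pi(g)\iota(\ell)-\iota(g\ell).
\]
By \eqref{eq:increment}, $\|\gamma(g)\ell\|_\infty\to0$ as $g\to I$.
The identity $\gamma(gh)\ell=\pi(g)\gamma(h)\ell+\gamma(g)h\ell$ then shows in turn that $\gamma(g)\ell$ is bounded for all $g$, is norm continuous in $g$, and lies in $\calB$.
Hence $\calE=\calB\oplus U$ with the action $g(b,\ell)=(\pi(g)b+\gamma(g)\ell,g\ell)$ is an extension of $U$.
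The map $(b,\ell)\mapsto b+\iota(\ell)$ intertwines this action with $\pi$.

By tameness there is a linear section $\ell\mapsto(b_\ell,\ell)$ with values in a finite dimensional invariant subspace $\calE'$.
For $F\in\mathcal J$ define $f_0\colon\grpG\to\fk g_\CC$ by
\[
\ell(f_0(X))=\ell(f_F(X))+b_\ell(X,F)=\eta_F\big(X^{-1}(b_\ell,\ell)\big),
\]
where $\eta_F(b,\ell)=b(I,F)$.
Let $F_0$ have spatial velocity $\operatorname{Re}f_0$.
Then $\|f_{F-F_0}\|_\infty$ is bounded independently of $F$.
The functionals $\eta_F$ are uniformly bounded, so the fields $F_0$ form a bounded subset of one finite dimensional equivariant system $V$ determined by $\calE'$.

Since $F-F_0$ is bounded, the left side of \eqref{eq:increment} for $F_0$ is a bounded function of $X$ for each $\xi$.
These functions lie in one finite dimensional space, so their derivative at $\xi=0$ is bounded too.
That is, $F_0$ is uniform.
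Let $V_\grpG$ be the sum of $V\cap\fk U$ and the left invariant fields.
The seminorm $\|A_{F_0}\|_\infty$ is bounded on bounded subsets of $V_\grpG$, and \eqref{eq:estimate} follows.
\end{proof}

The next lemma transfers relations from $U$ to $\calE$.
For an abelian subalgebra $\fk c$ and a complex linear form $\lambda$ on it, let $\calE_\lambda$ be the space of $x$ with $\exp(H)x=e^{\lambda(H)}x$ for all $H\in\fk c$, and define $U_\lambda$ likewise.
The \emph{coefficients} of $x\in\calE$ are the continuous functions $\phi(g)=\eta(gx)$, $\eta\in\calE^*$.
By the Hahn--Banach theorem, $x$ is finite if its coefficients form a finite dimensional space.

\begin{lemma}\label{lem:contract}
Let $\calE$ be an extension of $U$.
\begin{enumerate}
\item[(a)] If $\operatorname{Re}\lambda\ne0$, then $\pr\colon\calE_\lambda\to U_\lambda$ is an isomorphism.
\end{enumerate}
Now let $H\in\fk g$ and $a_t=\exp(tH)$, and let $x\in\calE$ satisfy $a_tx=e^{-ct}x$ with $c>0$.
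\begin{enumerate}
\item[(b)] If $\{a_tga_{-t}\mid t\ge0\}$ is relatively compact and $(g-1)^k\pr x=0$, then $(g-1)^kx=0$.
\item[(c)] Let $\fk q$ be a subalgebra spanned by eigenvectors of $\ad H$ with positive eigenvalues, and let $Q=\exp\fk q$.
The coefficients $\phi$ of $x$ grow at most polynomially on $Q$, with a common exponent.
If $D\in\calU(\fk q_\CC)$ has $\ad H$-weight $d<c$ and $D\pr x=0$, then $\partial_D\phi=0$ as a distribution on every Lie subgroup containing $Q$.
\hfill$\square$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $H\in\fk c$ with $|e^{\lambda(H)}|\neq1$.
The operator $\exp(H)-e^{\lambda(H)}$ maps $\pr^{-1}U_\lambda$ into $\calB$ and is invertible on $\calB$.
Its kernel in $\pr^{-1}U_\lambda$ is therefore a complement of $\calB$.
This kernel is invariant under $\exp\fk c$ and hence equals $\calE_\lambda$.

(b) The vector $b=(g-1)^kx$ lies in $\calB$, and $a_tb=e^{-ct}(a_tga_{-t}-1)^kx\to0$ as $t\to\infty$.
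Uniform boundedness gives $b=0$.

(c) The group $Q$ is simply connected and nilpotent.
Each $q\in Q$ equals $a_tq'a_{-t}$ with $q'$ in a fixed compact set and $0\le t\le C\log(2+|\log q|)$.
The operator norms of $a_{\pm t}$ grow at most exponentially, which proves the growth bound.

Let $\chi\in C_c^\infty(Q)$ be a probability density, and let $\chi_t$ be the density of its push forward under $q\mapsto a_{-t}qa_t$.
This is an approximate identity as $t\to\infty$.
Let $\partial_D^\top$ be the formal transpose on $Q$ and set
\[
b_t=\int_Q(\partial_D^\top\chi_t)(q)\,qx\,\td q .
\]
Integration by parts in $U$ shows that $\pr b_t=0$.
A change of variables gives $b_t=e^{(d-c)t}a_{-t}b_0$, so $b_t\to0$.
The functions $g\mapsto\eta(gb_t)$ therefore tend to zero locally uniformly.
They are the averages of the right translates of the distribution $\partial_D\phi$ against $\chi_t$, so they also tend to $\partial_D\phi$.
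\end{proof}

We apply this first to semisimple groups.

\begin{lemma}\label{lem:semisimple}
Let $\fk g=\fk s$.
An irreducible module $W$ that is neither trivial nor exceptional is tame.
\hfill$\square$
\end{lemma}

\begin{proof}
We may assume that $\grpG$ is simply connected.
The weight $\lambda=\varpi|_{\fk a}$ is nonzero and dominant.
Let $x\in\calE_\lambda$ project to the highest weight vector $w$.
Since $W$ is irreducible, it suffices to show that $x$ is finite.

The centraliser of $\fk a$ preserves $\calE_\lambda$.
The positive restricted root groups fix $\calE_\lambda$ pointwise, by Lemma~\ref{lem:contract}(b) with $H$ in the open negative chamber.
So $\calE_\lambda\cong W_\lambda$ as $\fk p$-modules.
Hence the coefficients $\phi$ of $x$ are annihilated by all generators in \eqref{eq:HC}, except possibly by $Y_\beta^{m_\beta+1}$ for white $\beta$.

Let $\beta$ be white and put $\alpha=\beta|_{\fk a}$.
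Apply Lemma~\ref{lem:contract}(c) to the sum $\fk q$ of the root spaces of $-\alpha$ and $-2\alpha$.
It shows that $Y_\beta^{m_\beta+1}$ annihilates $\phi$ provided that
\begin{equation}\label{eq:H}
\alpha(H)=-1\quad\text{and}\quad\lambda(H)<-(m_\beta+1)\quad\text{for some }H\in\fk a .
\end{equation}
This certainly holds if $\lambda$ is not a multiple of $\alpha$.
If $\lambda=c\alpha$, then dominance forces $\alpha$ to be orthogonal to the other simple restricted roots.
In that case $W$ factors through an ideal of real rank one, and \eqref{eq:H} says that $c>m_\beta+1$.
By Table~\ref{tab}, \eqref{eq:H} therefore holds for all white roots unless $W$ factors through $\fk{so}(3,1)$, in which case it holds for one of the two.

Suppose that \eqref{eq:H} holds for all white roots.
By \eqref{eq:HC}, the rule $\Phi(Dw)=\partial_D\phi$ defines a $W^*$-valued distribution with $\partial_\xi\Phi=\Phi\circ\xi$.
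Then $\Phi(g)\circ g^{-1}$ has zero derivative, so $\phi(g)=\ell(gw)$ for some $\ell\in W^*$.
Thus $x$ is finite.

In the remaining case the other simple factors preserve $\calE_\lambda$, by Lemma~\ref{lem:contract}(a) for $\fk a\cap\fk s^1$, and act trivially on it.
So we may take $\grpG=\SL(2,\CC)$.
Then $Q\cong\CC$, and $\partial_{Y_\beta}$ is a multiple of $\partial_z$ or $\partial_{\bar z}$ on $Q$.
By Lemma~\ref{lem:contract}(c), $\phi|_Q$ is tempered and its Fourier transform is supported at the origin.
Hence $\phi|_Q$ is a polynomial, of degree bounded independently of $\phi$.
The Borel subgroup $P$ preserves the line $\CC x$ and $QP$ is dense, so $\phi|_Q$ determines $\phi$.
Again $x$ is finite.
\end{proof}

The following form of the Mautner phenomenon allows us to remove the radical one abelian layer at a time.

\begin{lemma}\label{lem:mautner}
Let $\calE$ be an extension of $U$ and let $k=\dim U\ge1$.
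Let $Z=\exp\fk z$ be a normal vector subgroup that acts unipotently on $U$.
Let $\calE_Z$ be the closed invariant subspace annihilated by all products $(z_0-1)\cdots(z_k-1)$ with $z_i\in Z$.
\begin{enumerate}
\item[(a)] Let $\fk y\subset\fk z$ be a subspace that generates $\fk z$ as an ideal of $\fk g$.
If $(\exp Y-1)^kx=0$ for all $Y\in\fk y$, then $x\in\calE_Z$.
\item[(b)] The vectors $(z-1)x$ with $z\in Z$ and $x\in\calE_Z$ span a finite dimensional invariant subspace $\calD$.
\hfill$\square$
\end{enumerate}
\end{lemma}

\begin{proof}
If $b\in\calB$ is annihilated by a power of $g-1$, then $n\mapsto g^nb$ is a bounded polynomial, and so $gb=b$.
We use this in both parts.

(a) The vector $b=(z_1-1)\cdots(z_k-1)x$ lies in $\calB$.
Since $Z$ is abelian, $b$ is annihilated by $(\exp Y-1)^k$ for $Y\in\fk y$.
The subspace $\fk f=\{Y\in\fk z\mid\exp(\R Y)\text{ fixes }b\}$ therefore contains $\fk y$.
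For $Y\in\fk f$ and $\xi\in\fk g$ we have
\[
g_s:=\exp(s\xi)\exp(Y/s)\exp(-s\xi)\exp(-Y/s)=\exp\frac{\Ad_{\exp s\xi}Y-Y}{s}\longrightarrow\exp[\xi,Y]
\]
as $s\to0$.
Uniform boundedness gives
\[
\|g_sb-b\|\le C\|\exp(-s\xi)b-b\|+\|\exp(s\xi)b-b\|\longrightarrow0 .
\]
So $\fk f$ is an ideal, and $\fk f=\fk z$ as required.

(b) The subspace $\calE_Z\cap\calB$ is fixed by $Z$ and has finite codimension in $\calE_Z$.
For $x\in\calE_Z$ the map $z\mapsto zx$ is continuous and has vanishing differences of order $k+1$.
It is therefore polynomial, and its values span a finite dimensional space.
Invariance of $\calD$ follows from normality of $Z$.
\end{proof}

\begin{theorem}\label{th:tame}
A module $U$ of a connected Lie group is tame if all its irreducible quotients are hard.
\hfill$\square$
\end{theorem}

\begin{proof}
We may assume that $\grpG$ is simply connected and $U\neq0$, and we use induction on $\dim\grpG$.
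Let $\calE$ be an extension of $U$.

Suppose first that $[\fk g,\fk r]=0$, so that $\fk g$ is reductive.
Every composition factor of $U$ is then also a quotient, and by \eqref{eq:devissage} we may assume that $U$ is irreducible.
If $U$ is not unimodular, Lemma~\ref{lem:contract}(a) applied to the centre gives an invariant complement of $\calB$.
Otherwise the $\fk s$-type $W$ is neither trivial nor exceptional.
Let $\calE'$ be the sum of all $\fk s$-submodules of $\calE$ isomorphic to $W$.
It projects onto $U$ by Lemma~\ref{lem:semisimple}, and it is $\grpG$-invariant because $\fk s$ is a direct factor.
It meets $\calB$ trivially because the action on $W$ is unbounded.
So $\calE'$ is finite dimensional.

Now suppose that the nilpotent ideal $[\fk g,\fk r]$ is nonzero.
Let $\fk z$ be its centre, so that $Z=\exp\fk z$ is a closed normal vector subgroup.
Let $\lambda\ne0$ be an $\fk a$-weight of $U$ and let $x\in\calE_\lambda$.
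Choose $H\in\fk a$ with $\lambda(H)<0$, and let $\fk y$ be the sum of the eigenspaces of $\ad H$ in $\fk z$ with eigenvalue at most zero.
By Lemma~\ref{lem:contract}(b), $(\exp Y-1)^kx=0$ for $Y\in\fk y$ and $k=\dim U$.
Since $H$ has trace zero on every $\fk s$-module, $\fk y$ meets every irreducible $\fk s$-submodule of $\fk z$ nontrivially.
So $\fk y$ generates $\fk z$, and $x\in\calE_Z$ by Lemma~\ref{lem:mautner}(a).

It follows that $\fk a$, and hence $\fk s$, acts trivially on $U/\pr\calE_Z$.
Hard modules have nontrivial $\fk s$-type, so $\pr\calE_Z=U$.
With $\calD$ as in Lemma~\ref{lem:mautner}(b), $\calE_Z/\calD$ is an extension of $U/\pr\calD$ for the group $\grpG/Z$.
By induction its finite vectors project onto $U/\pr\calD$.
Their preimages in $\calE_Z$ are finite and project onto $U$.
\end{proof}

The irreducible quotients of $\fk g_\CC^*$ are dual to the irreducible summands of the complexified minimal ideals.
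Combining Theorem~\ref{th:tame} with Lemma~\ref{lem:reduction} gives the first main result.

\begin{theorem}\label{th:rigid}
Let $\grpG$ be a connected matrix Lie group all of whose minimal ideals are hard.
Then $\grpG$ is rigid.
Moreover, there are a finite dimensional equivariant system $V_\grpG\subset\fk U$ and a constant $C$ such that every uniform $F$ satisfies \eqref{eq:estimate} for some $F_0\in V_\grpG$.
\hfill$\square$
\end{theorem}

\section{Flexible Groups}\label{sec:flexible}

In this section we construct uniform fields whose lift takes values in a single minimal ideal $\fk m$.
We call $\fk m$ \emph{complemented} if $\fk g=\fk l\oplus\fk m$ as vector spaces for some subalgebra $\fk l$.

\begin{lemma}\label{lem:conformal}
Let $\grpG$ be noncompact, and let $\fk m$ be a minimal ideal of trivial $\fk s$-type that is soft or complemented.
Then $\grpG$ is flexible.
\hfill$\square$
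\end{lemma}

\begin{proof}
Along a one-parameter subgroup the spatial velocity of a finite field is an exponential polynomial.
An exponential polynomial that is $o(t)$ as $t\to\infty$ is bounded for $t\ge0$.
It therefore suffices to find uniform fields $F_\theta$, $0<\theta<1$, such that the spatial velocity of every nontrivial linear combination is unbounded and $o(t)$ as $t\to\infty$ along some one-parameter subgroup.
Fix $0\ne m\in\fk m$.

Let $\fk m$ be soft, so that $\grpG$ acts on it by isometries.
Let $\rho(X)$ be the right invariant Riemannian distance from $I$ to $X$.
Put $r(X)=1+\int\chi(E)\rho(EX)\,\td E$ for a smooth, compactly supported probability density $\chi$.
Then $r$ is smooth with bounded gradient, and $r-\rho$ is bounded.
The lifts $\Lambda_\theta=r^\theta m$ define uniform fields.
By the Cartan--Malcev--Iwasawa theorem, $\grpG$ has a closed one-parameter subgroup isomorphic to $\R$.
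Along it $r\to\infty$ and $r=O(t)$, which gives the required growth.

Let $\fk m$ be scaling and complemented.
The universal cover of $\grpG$ is a semidirect product, and it acts affinely on $\fk m$ with linear part $\Ad$.
A central element acts as the translation by an $\Ad$-fixed vector, that is, trivially.
So the action descends to $\grpG$.
For $u\colon\fk m\to\fk m$ the lift $\Lambda(X)=u(X^{-1}\cdot0)$ has state matrix
\begin{equation}\label{eq:similarity}
A(X)\xi=-\Ad_X\,\td u\,\Ad_X^{-1}(\xi\cdot0).
\end{equation}
Since $\Ad_X$ is a similarity of $\fk m$, this is bounded whenever $\td u$ is.
Take $u_\theta(q)=(1+|q|^2)^{\theta/2}m$ and the subgroup $\exp(tm)$.
\end{proof}

For exceptional types we extend functions from the sphere at infinity of a symmetric space.
The map $h\mapsto\tau$ below is a truncated form of the splitting operators of Bernstein--Gelfand--Gelfand theory, cf.\ \cite{CSS}.

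\begin{lemma}\label{lem:exceptional}
If $\fk g$ has a soft minimal ideal $\fk m$ of exceptional $\fk s$-type, then $\grpG$ is flexible.
\hfill$\square$
\end{lemma}

\begin{proof}
We work with complex vector fields, which only complexifies $\fk U/\fk U_0$.
Let $W\subset\fk m_\CC$ be an irreducible submodule for the rank one ideal $\fk s^1$.
Let $U=W^*$, which is also exceptional, with highest weight vector $\ell_0$ and with $H$, $c$, $m_\beta$ as in Section~\ref{sec:prelim}.
Subscripts on $U$, $W$ and $\fk s^1$ denote eigenvalues of $H$, and $a_t=\exp(tH)$.
The analytic subgroup $S\subset\grpG$ of $\fk s^1$ has finite centre.
Let $P\subset S$ be the minimal parabolic subgroup, $K$ a compatible maximal compact subgroup, and $M=K\cap P$.

\emph{Boundary data.}
Let $\mathcal H$ be the space of smooth functions $h$ on $S/P$, viewed as functions on $S$, such that $\partial_{Y_\beta}h=0$ for every white $\beta$ with $m_\beta+1<c$.
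By Table~\ref{tab} there is no such root, except possibly a single one for $\fk{su}(n,1)$.
In that case $S/P$ is the unit sphere in $\CC^n$, and $Y_\beta$ lies in the holomorphic or the antiholomorphic part of its invariant CR structure.
Then $\mathcal H$ contains the restrictions of all entire functions, or of all their conjugates.
In every case $\mathcal H$ has uncountable dimension.

Fix $0\neq w_0\in W$, put $\phi_\ell(g)=\langle g\ell,w_0\rangle$, and consider $\mathcal M=\calU(\fk s^1_\CC)\otimes_{\calU(\fk p_\CC\cap\fk s^1_\CC)}U_c$.
For $h\in\mathcal H$ the formula
\[
\Phi(D\otimes\ell)=\partial_D(h\phi_\ell)
\]
defines a map $\mathcal M\to C^\infty(S)$ that commutes with $\fk s^1$ and $M$.
By \eqref{eq:HC}, the kernel of $\mathcal M\to U$ is generated by the vectors $Y_\beta^{m_\beta+1}\otimes\ell_0$ with $\beta$ white.
Each is annihilated by the positive root vectors, and so generates a submodule with $H$-weights at most $c-m_\beta-1$.
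If this number is positive, then $\Phi$ kills the generator by the choice of $h$.
Hence, on positive weights, $\Phi$ factors through $U_{>0}$.

We obtain a smooth map $\tau\colon S\to W_{<0}$ defined by $\langle\ell,\tau\rangle=\Phi(\ell)$ for $\ell\in U_{>0}$.
It satisfies $\tau(gm)=m^{-1}\tau(g)$ for $m\in M$.
If $\xi\in\fk s^1_j$ and $\ell\in U_i$ with $i>0$ and $i+j>0$, then $\partial_\xi\langle\ell,\tau\rangle=\langle\xi\ell,\tau\rangle$.
Consequently
\begin{equation}\label{eq:tau}
\partial_\xi\tau+\xi\tau\ \text{ takes values in }W_{\ge-|j|}\quad\text{for }\xi\in\fk s^1_j .
\end{equation}

\emph{Extension to the group.}
Let $o$ be the base point of $S/K$.
Let $\zeta$ be smooth with $\zeta(t)=0$ for $t\le1$ and $\zeta(t)=1$ for $t\ge2$.
In polar coordinates define $u\colon S/K\to W$ by
\[
u(ka_to)=\zeta(t)\,k\tau(k),\qquad k\in K,\ t\ge0 .
\]
We claim that $|g^{-1}\td u(\nu)|\le C|\nu|$ for all tangent vectors $\nu$ at $go$.
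Take $g=ka_t$ with $t\geq1$.
The radial derivative vanishes for $t\ge2$.
The sphere directions are $\nu=\frac{\td}{\td s}|_0\,k\exp(s\xi)a_to$ with $\xi\in\fk k\cap(\fk s^1_j+\fk s^1_{-j})$, $j=1,2$.
The two families are orthogonal, and $|\nu|$ is comparable to $\sinh(jt)|\xi|$.
By \eqref{eq:tau} and compactness of $K$,
\[
g^{-1}\td u(\nu)=\zeta(t)\,a_{-t}(\partial_\xi\tau+\xi\tau)(k)=O(e^{jt}|\xi|),
\]
which proves the claim.

Since $\fk s^1$ is a direct factor of $\fk g/\fk r$, the isometric action of $S$ on $S/K$ extends to $\grpG$.
The stabiliser $\grpG_o$ is connected.
Its Lie algebra acts on each irreducible summand of $\fk m_\CC$ through $\fk k$, the compact Levi factors and, by unimodularity, imaginary scalars.
So $\grpG_o$ acts boundedly on $\fk m_\CC$.
Let $F_h$ have the lift $\Lambda(X)=u(X^{-1}o)$.
Writing $X^{-1}\in S\grpG_o$ and using the claim shows that $F_h$ is uniform.

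\emph{Independence.}
For $t\ge2$ we have
\[
e^{-ct}\langle\ell_0,f_{F_h}(a_{-t}k^{-1})\rangle=h(k)\phi_{\ell_0}(k).
\]
Suppose that $F_h\in\fk U_0$, and let $t\to\infty$.
The contribution of the bounded summand tends to zero uniformly.
That of the finite summand stays in a fixed finite dimensional space of matrix coefficients of $K$.
So $h\phi_{\ell_0}|_K$ is a matrix coefficient of the compact group $K$, and these form a space of countable dimension.
The function $\phi_{\ell_0}$ is analytic on the connected group $K$, and it is nonzero there because $S=KP$.
Hence $h\mapsto h\phi_{\ell_0}|_K$ is injective.
The linear map $\mathcal H\to\fk U/\fk U_0$ thus has a kernel of countable dimension, and its image is infinite dimensional.
\end{proof}

Together with Theorem~\ref{th:rigid}, the two lemmas give the following characterisation.

\begin{theorem}\label{th:flexible}
Let $\grpG$ be a noncompact connected matrix Lie group.
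If $\fk g$ has a soft minimal ideal or a complemented scaling minimal ideal, then $\grpG$ is flexible.
In particular, if every scaling minimal ideal is complemented, then $\grpG$ is rigid if and only if all minimal ideals are hard, and it is flexible otherwise.
\hfill$\square$
\end{theorem}

Perfect, reductive and nilpotent Lie algebras have no scaling minimal ideals, so the characterisation covers all of them.

\section{Scaling Ideals}\label{sec:scaling}

In this section we show that the assumption on scaling ideals cannot be removed.
Let $\fk n$ be the Heisenberg algebra with basis $\xi_1,\xi_2,\xi_3=[\xi_1,\xi_2]$, and let $N$ be its simply connected group.
Let $H$ be the derivation with weights $1,1,2$, and let $T=N\rtimes\{a_t=\exp(tH)\}$, with Lie algebra $\fk t$.
For $\kappa\in\R$ consider
\[
L_\kappa=\xi_1^2+\xi_2^2+i\kappa\,\xi_3\in\calU(\fk n_\CC).
\]
We use two published results.
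The operator $\partial_{L_\kappa}$ is hypoelliptic if $\kappa$ is not an odd integer \cite{FS}.
If a homogeneous left invariant operator on $N$ and its transpose are hypoelliptic, then every tempered distribution in its kernel is a polynomial \cite{Geller}.
Note that the transpose of $\partial_{L_\kappa}$ is $\partial_{L_{-\kappa}}$.

Let $U_\kappa$ be the quotient of $\calU(\fk n_\CC)$ by the left ideal spanned by $L_\kappa$ and all elements of weight at least $3$.
It has dimension six and is generated by the class $\mathbf 1$ of the unit.
We make it a $T$-module by letting $H$ act as $d-5/2$ on elements of weight $d$.
Let $W_\kappa$ be the dual of $U_\kappa$, regarded as a real vector space.
Its $H$-weights are $5/2$, $3/2$ and $1/2$.
Define the $36$-dimensional matrix group
\[
\grpG_\kappa=(\SL(3)\times T)\ltimes\big((\R^3\otimes\fk t^*)\oplus W_\kappa\big),
\]
where $\SL(3)$ acts trivially on $W_\kappa$.

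The algebra $\fk{sl}(3)\oplus\fk t$ acts faithfully on $\R^3\otimes\fk t^*$, so all minimal ideals of $\fk g_\kappa$ and of $\fk g_\kappa/W_\kappa$ lie in the vector part.
Those in $\R^3\otimes\fk t^*$ are hard.
Those in $W_\kappa$ are the real lines of weight $5/2$, which are scaling.
Neither the minimal ideals nor the action on them depends on $\kappa$.

\begin{theorem}\label{th:kappa}
The group $\grpG_\kappa$ is flexible if $\kappa$ is an odd integer, and it is rigid for all other real $\kappa$.
\hfill$\square$
\end{theorem}

\begin{proof}
Suppose that $\kappa$ is not an odd integer.
The submodule $(\fk g_\kappa/W_\kappa)_\CC^*$ of $(\fk g_\kappa)_\CC^*$ is tame by Theorem~\ref{th:tame}, and the quotient is $U_\kappa\oplus U_{-\kappa}$.
By \eqref{eq:devissage} and Lemma~\ref{lem:reduction}, it suffices to show that $U_\kappa$ is tame, the case of $U_{-\kappa}$ being identical.

In an extension of $U_\kappa$, let $x$ be the vector over $\mathbf 1$ with $a_tx=e^{-5t/2}x$.
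The $H$-weights of $\fk t^*$ are at most zero, so $x$ is fixed by $\SL(3)$ and by $\R^3\otimes\fk t^*$ according to Lemma~\ref{lem:contract}(b).
By Lemma~\ref{lem:contract}(c) with $\fk q=\R Y$ and $D=Y$, it is also fixed by all $Y\in W_\kappa$ of weight $1/2$ or $3/2$.
These generate $W_\kappa$ as an ideal.
By Lemma~\ref{lem:mautner}, the subgroup $W_\kappa$ therefore fixes $x$ modulo a finite dimensional invariant subspace $\calD$.
Hence the orbit of $x$ lies in $\calD+\operatorname{span}Nx$.

Finally, $L_\kappa$ has weight $2<5/2$.
By Lemma~\ref{lem:contract}(c), the coefficients of $x$ restrict to solutions of $\partial_{L_\kappa}\phi=0$ on $N$ with a common exponent of polynomial growth.
By \cite{FS,Geller} they are polynomials of bounded degree.
So $Nx$ spans a finite dimensional space and $x$ is finite.
Since $\mathbf 1$ generates $U_\kappa$, this module is tame.

Now let $\kappa$ be an odd integer.
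In the Schr\"odinger representations of $N$ on $L^2(\R)$ with $\xi_3\mapsto\pm i$, the element $\xi_1^2+\xi_2^2$ has the eigenvalues $-1,-3,\dots$ on the Hermite functions.
So in one of them, say $\sigma$, there is a Hermite function $h_0$ with $L_\kappa h_0=0$.
For $h\in L^2(\R)$ let $\phi(n)=\int_\R(\sigma(n)h_0)\,h$.
Then $\partial_{L_\kappa}\phi=0$, and every $\partial_D\phi$ is bounded.

Define $\tau\colon N\to W_\kappa$ by $\langle D\mathbf 1,\tau\rangle=\partial_D\phi$ for $D$ of weight at most $2$.
For $\xi\in\fk n$ of weight $j$, the bounded function $\partial_\xi\tau+\xi\tau$ annihilates $D\mathbf 1$ whenever $D$ has weight at most $2-j$.
Its components therefore have weight at most $j-1/2$.
With $\zeta$ as before, put $u(na_t)=\zeta(-t)\,n\tau(n)$.
At $g=na_t$ we have
\[
g^{-1}\partial_\xi u=\zeta(-t)\,e^{jt}a_{-t}(\partial_\xi\tau+\xi\tau)(n),\qquad
g^{-1}\partial_Hu=-\zeta'(-t)\,a_{-t}\tau(n),
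\]
and both are bounded.
Let $F_h$ have the lift $\Lambda(X)=u(g)$, where $g$ is the image of $X^{-1}$ in $T$.
Then $F_h$ is uniform.

For $t\le-2$ we have $e^{5t/2}\langle\mathbf 1,f_{F_h}(a_{-t}n^{-1})\rangle=\phi(n)$.
If $F_h\in\fk U_0$, then letting $t\to-\infty$ shows, as in Lemma~\ref{lem:exceptional}, that the right translates of $\phi$ span a finite dimensional space.
Since $\sigma$ is irreducible and infinite dimensional, this forces $h=0$.
So $L^2(\R)$ embeds in $\fk U/\fk U_0$.
\end{proof}

\begin{remark}
In the basis $\mathbf 1,\xi_1,\xi_2,\xi_1^2,\xi_1\xi_2,\xi_3$ of $U_\kappa$, the structure constants of $\fk g_\kappa$ are affine in $\kappa$.
The odd integers are not a semialgebraic subset of $\R$.
Hence no finite Boolean combination of polynomial equations and inequalities in the structure constants characterises rigidity in dimension $36$.
\hfill$\square$
\end{remark}

\section{Consequences for the Equivariant Filter}\label{sec:EqF}

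In this section we give conditions under which $V_\grpG$ is group affine, and we apply the results to familiar state spaces.
The dependence of the EqF state matrix on the estimate is measured by
\[
\delta(F)=\sup_{X\in\grpG}\|A_F(X)-A_F(I)\| .
\]

\begin{theorem}\label{th:affine}
Let $\grpG$ be a connected matrix Lie group such that all minimal ideals are hard and no proper ideal contains $\fk s$.
There is a constant $C$ such that for every uniform $F$ there is a group affine $F_0$ with
\[
\|f_{F-F_0}\|_\infty+\|A_{F-F_0}\|_\infty\le C\,\delta(F).
\]
\hfill$\square$
\end{theorem}

\begin{proof}
Let $F_0\in V_\grpG$.
The right translates of $A_{F_0}$ span a finite dimensional space of bounded functions, on which $\grpG$ acts isometrically.
The kernel of this representation of $\fk g$ contains $\fk s$, so it is all of $\fk g$.
Thus $A_{F_0}$ is constant, and $F_0$ is group affine by Lemma~\ref{lem:GA}.

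Let $\mathcal A$ be the space of state matrices of group affine fields.
We claim that $\operatorname{dist}(A_F(I),\mathcal A)\le C\delta(F)$.
Otherwise, subtracting group affine fields and rescaling gives fields $F_j$ with $F_j(I)=0$ and $\delta(F_j)\to0$, such that $A_{F_j}(I)$ is a unit vector orthogonal to $\mathcal A$.
Along a subsequence, $A_{F_j}$ converges uniformly to a constant $A\notin\mathcal A$.
The lifts then converge locally in $C^1$ to a lift with state matrix $A$, and this limit is smooth because its differential is.
This contradicts Lemma~\ref{lem:GA}.

By the claim there is a group affine $F_1$ with $\|A_{F-F_1}\|_\infty\le C\delta(F)$.
Apply Theorem~\ref{th:rigid} to $F-F_1$.
\end{proof}

Theorem~\ref{th:affine} applies to $\SL(n)$, $\SL(n)\ltimes\R^n$ and $\SL(n)\ltimes\fk{sl}(n)$ for $n\ge3$.
In homography estimation on $\SL(3)$, for example, every vector field that is not a bounded perturbation of a group affine one has an EqF state matrix that is unbounded in the estimate.

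The groups $\SE(n)$, $\SE_2(3)$ and $\GL^+(n)$ have soft minimal ideals and are flexible.
So is the similarity group, whose translation ideal is scaling and complemented.
On $\SE(3)$, formula \eqref{eq:similarity} shows that the system
\[
\dot R=0,\qquad \dot p=R\,u(-R^\top p)
\]
is uniform for every smooth $u$ with bounded derivative, and any group affine kinematics may be added to it.
Closely related groups can behave differently.
The group $\SL(2)\ltimes\R^2$ is flexible, while $\GL^+(2)\ltimes\R^2$ is rigid because its only minimal ideal has nontrivial $\fk s$-type and is not unimodular.

\begin{remark}
Finite dimensional equivariant systems cannot be replaced by group affine ones in Theorem~\ref{th:rigid}.
The only minimal ideal of $(\SL(3)\times\mathbf U(1))\ltimes\CC^3$ is hard.
Write its elements as $(B,e^{i\theta},p)$, and let $F$ be given by $\dot B=0$, $\dot\theta=0$, $\dot p=e^{2i\theta}\bar p$.
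Then $A_F$ maps an element with translation part $y$ to the translation $e^{2i\theta}\bar y$, so $F$ is uniform.
Right translation by $(I,i,0)$ sends $F$ to $-F$, whereas it changes a group affine field by a left invariant one \cite[\S6]{MT}.
If $F$ were group affine up to a bounded field, it would therefore be left invariant up to a bounded field.
This is impossible, since the spatial velocity of a left invariant field is complex affine in $p$.
\hfill$\square$
\end{remark}

\section{Conclusion}

We have shown that, when all minimal ideals are hard, a bound on the EqF state matrix forces a system to lie at bounded distance from one fixed finite dimensional equivariant system.
For noncompact groups whose scaling minimal ideals are complemented, this condition on the ideals is also necessary.
The remaining groups are not classified here, and for them rigidity can depend on the spectrum of a differential operator.
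The results concern the propagation step of the filter; its convergence depends in addition on the outputs.

\end{document}
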